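\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\angles}[1]{\langle #1 \rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{On the Bit Complexity of Decentralized Nonsmooth Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The nodes of a network hold the rows of a linear model and minimize the $p$-norm of its residual plus an entropy term over the $d$-dimensional simplex. Dual methods do this in $O(1/\sqrt\eps)$ rounds, sending $d$ numbers in each. We ask how many bits are needed to learn the optimal value. For $p=1$ and large $d$ the answer is $2^{\Theta(1/\sqrt\eps)}\log d$, and the lower bound holds for all randomized protocols. For $1<p<\infty$ a polynomial in $1/\eps$ suffices in every dimension. Its optimal degree is $\Theta(1/(p-1))$ as $p\to1$.
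\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{align}\label{eq:source}
\min_{x\in\Delta_d}~\frac1m\norm{Ax-b}_p+\theta\angles{x,\log x},
\end{align}
in which the rows of $(A,b)$ are divided among the $m$ nodes of a network. Chezhegov, Rogozin and Gasnikov \cite{crg} studied it with traffic estimation, optimal transport and distributed learning in mind.

General Lipschitz objectives require $\Omega(1/\eps)$ communication rounds \cite{scaman}. For \eqref{eq:source}, the authors of \cite{crg} pass to a smooth dual problem and report $O(1/\sqrt\eps)$ rounds; see \cite{smoothing} for later work on dual smoothing. This rate does not distinguish between the values of $p$, and every round transmits vectors of length $d$.

We ask whether communication has to grow with $d$ at all. A minimizer has $d$ coordinates, so we require only the optimal value, which measures how well the joint data can be explained by a distribution of high entropy. Without the regularizer even this costs $\Omega(d)$ bits. Indeed, let $b=0$ and let two nodes hold one zero-one row each. The minimum of $\norm{Ax}_p$ is $0$ if the rows have a common zero and is at least $1/2$ otherwise, and deciding this is set disjointness \cite{ks}. With the regularizer, the question connects three lines of work.

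\noindent\textbf{Bit complexity}. Distributed regression and linear programming are studied in \cite{vww,ghadiri}, where the bounds are polynomial in $d$. Communication logarithmic in $d$ is possible for some $\ell_1$-bounded learning problems whose samples are identically distributed across the machines \cite{acharya}. Our data are arbitrary.

\noindent\textbf{Local algorithms}. Simulating an iterative method around a few random coordinates is a classical way to estimate an optimum \cite{parnas}. For matchings in graphs of degree $\Delta$, local computation needs $\Delta^{\Omega(1/\eps)}$ queries \cite{brr}. Cohen and Roghani \cite{cr} recently attained $\Delta^{O(1/\eps)}$ in bipartite graphs through entropy-regularized local updates. Theirs is the closest result to our upper bound for $p=1$, which allows dense signed matrices and depends on no degree.

\noindent\textbf{Sparse linear algebra}. Exponential query lower bounds are known for functions of sparse matrices \cite{ms} and for sparse linear systems \cite{gl}. They limit the number of entries that an algorithm reads. A node of a network reads all of its rows for free and may send any function of them.

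\noindent\textbf{Our contribution}. Fix the network, the parameter $\theta$ and a bound on the loss. Let $B_p(d,\eps)$ be the number of bits needed to estimate the value of \eqref{eq:source} within $\eps$. We prove that, as $\eps\to0$,
\begin{align*}
B_1(d,\eps)&=2^{\Theta(1/\sqrt\eps)}\log d &&\text{whenever } \log d\geq1/\sqrt\eps,\\
\sup\nolimits_d B_p(d,\eps)&=(1/\eps)^{\Theta(1/(p-1))} &&\text{for } 1<p<2,\\
\sup\nolimits_d B_p(d,\eps)&\leq(1/\eps)^{4+o(1)} &&\text{for } 2\leq p<\infty.
\end{align*}
The constants in the second exponent are absolute. Thus $p=1$ is the only finite $p$ for which the dimension matters. In that case the iteration count of \cite{crg} reappears in the exponent, and no protocol improves its order. In particular, $d^{o(1)}$ bits suffice if and only if $\eps\log^2d\to\infty$. We know of no earlier bound sublinear in $d$ for \eqref{eq:source}, and of no earlier lower bound superpolynomial in $1/\eps$ at fixed $\theta$.

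The upper bound for $p=1$ evaluates an accelerated dual method by multilevel Monte Carlo. The lower bound writes a Fourier transform as a chain of linear equations, as in \cite{hhl,ms}. The dual variables of the $1$-norm must stay in a cube, so we need hard inputs that remain sign vectors at every stage of the transform. Constructing them (Lemma~\ref{lem:query}) is the main new step, and it gives an exponent with no logarithmic loss.

\subsection{Notation}

The unit simplex in $\R^d$ is $\Delta_d$, and $\KL(x)=\sum_jx_j\log(dx_j)\geq0$ is the divergence of $x\in\Delta_d$ from the uniform distribution. The exponent $q$ is given by $1/p+1/q=1$, with $1/q=0$ for $p=1$. We write $\col[\cdot]$ for stacking, $\otimes$ for the Kronecker product, $\one$ for a vector of ones and $\Pi_Q$ for the projection onto $Q$. The $j$-th column of $A$ is $a_j$, and $a_j^{(i)}$ is the part of it held by node $i$. A sign vector has all entries in $\{-1,1\}$. For $\xi\in\FF^\ell$, the symbols $\xi_{<t}$, $\xi_{\leq t}$ and $\xi_{>t}$ denote the corresponding groups of coordinates. The letters $c$ and $C$ denote positive absolute constants.

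\section{Problem and assumptions}

The network is a connected graph on $m\geq2$ nodes. Node $i$ holds $(A_i,b_i)$, and $A=\col[A_1,\ldots,A_m]\in\R^{n\times d}$, $b=\col[b_1,\ldots,b_m]$. The number of rows is arbitrary. After absorbing $1/m$ into the data and adding the constant $\theta\log d$, problem \eqref{eq:source} becomes
\begin{align}\label{eq:primal}
F^*=\min_{x\in\Delta_d}~\norm{Ax-b}_p+\theta\KL(x).
\end{align}

\begin{assumption}\label{as:main}
We have $\norm{Ax-b}_p\leq L$ for all $x\in\Delta_d$, and $0<\eps\leq\theta\leq L$.
\end{assumption}
Our bounds are expressed through two ratios,
\begin{align*}
\beta=\frac L\theta\geq1,\qquad \tau=\frac{L}{\sqrt{\theta\eps}}\geq\beta.
\end{align*}

A protocol is any interactive exchange of bits along the edges. The graph and $p,d,L,\theta,\eps$ are known to all nodes. Local computation is free, the nodes share a random string, and timing carries no information. For $m=2$ this is the usual public-coin two-party model. On every instance satisfying Assumption~\ref{as:main}, a designated node must output a number that is within $\eps$ of $F^*$ with probability at least $2/3$. We denote by $B_p=B_p(d,\eps)$ the least possible worst-case total number of bits.

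\section{Dual problem}\label{sec:dual}

On the simplex $Ax-b=(A-b\one^\top)x$, and each node can make this substitution by itself. Dividing the objective by $L$, we may assume in Sections~\ref{sec:dual} and~\ref{sec:upper} that
\begin{align*}
b=0,\qquad \norm{a_j}_p\leq L=1,\qquad \theta=1/\beta,\qquad \tau=\sqrt{\beta/\eps}.
\end{align*}
We use the dual problem of \cite{crg} without its consensus variables. Put
\begin{align*}
Z(\lambda)=\frac1d\sum_{j=1}^de^{\angles{a_j,\lambda}},\qquad Q=\{\lambda\in\R^n:\norm\lambda_q\leq\beta\},\qquad Z^*=\min_QZ.
\end{align*}
We have $\norm{Ax}_p=\max_{\lambda\in Q}(-\theta\angles{\lambda,Ax})$, and the minimum of $\KL(x)-\angles{\lambda,Ax}$ over $\Delta_d$ is $-\log Z(\lambda)$. The minimax theorem therefore gives
\begin{align}\label{eq:dual}
F^*=-\theta\log Z^*.
\end{align}
Both $Z$ and $\log Z$ are convex. On $Q$, every term $e^{\angles{a_j,\lambda}}$ lies in $[e^{-\beta},e^\beta]$.

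\section{Algorithms and Complexities}\label{sec:upper}

\subsection{Sampled Similar Triangles Method}

Let $p=1$, so that $Q=[-\beta,\beta]^n$, and discard the zero rows of $A$. Algorithm~\ref{alg:stm} is the accelerated method of \cite{tseng,gn}, restarted in unit boxes. On such a box the Hessian of $Z$ changes by a bounded factor, a fact also used in matrix scaling \cite{cmtv}. The network never computes the iterates in full. It estimates the final value of $Z$ by sampling.

\begin{algorithm}[H]
\caption{Similar Triangles Method with restarts}\label{alg:stm}
\begin{algorithmic}[1]
\REQUIRE $\lambda^0=0$, $\alpha_t=\frac2{t+2}$, $E_k=\beta(1-\frac1{4\beta})^k$, $I_k=\lceil\sqrt{72\beta/E_k}\rceil$, and the first index $J$ with $E_J\leq\beta\eps/2$.
\FOR{$k=0,\ldots,J-1$}
\STATE $Q_k=Q\cap(\lambda^k+[-1,1]^n)$,\quad $u^0=z^0=\lambda^k$
\STATE $w_r=\frac1d\sum_j|A_{rj}|e^{\angles{a_j,\lambda^k}}$ for every row $r$
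\FOR{$t=0,\ldots,I_k-1$}
\STATE $y=(1-\alpha_t)u^t+\alpha_tz^t$,\quad $\rho_r=\nabla_rZ(y)/w_r$ for every row $r$
\STATE $z^{t+1}=\Pi_{Q_k}\left[z^t-\rho/(3\alpha_t)\right]$
\STATE $u^{t+1}=(1-\alpha_t)u^t+\alpha_tz^{t+1}$
\ENDFOR
\STATE $\lambda^{k+1}=u^{I_k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper1}
Under Assumption~\ref{as:main}, $B_1\leq m\,2^{C\beta^{3/2}\tau}\log(md)$.
\end{theorem}

The proof uses three lemmas. The first counts the iterations.

\begin{lemma}\label{lem:stm}
Algorithm~\ref{alg:stm} makes $O(\sqrt\beta\,\tau)$ inner iterations in total, and
$0\leq\theta\log(Z(\lambda^J)/Z^*)\leq\eps/2$.
\end{lemma}
\begin{proof}
Fix $k$ and put $\norm h_w^2=\sum_rw_rh_r^2$. Since $\norm{a_j}_1\leq1$, we have $\angles{a_j,h}^2\leq\sum_r|A_{rj}|h_r^2$ and $\sum_rw_r\leq Z(\lambda^k)$. On $Q_k$ each term $e^{\angles{a_j,\lambda}}$ is within a factor $e<3$ of its value at $\lambda^k$. Hence $\angles{h,\nabla^2Z(\lambda)h}\leq3\norm h_w^2$ on $Q_k$.

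Let $\bar\lambda$ minimize $Z$ on $Q_k$, and let $Z_y$ be the linearization of $Z$ at $y$. The point $z^{t+1}$ minimizes $Z_y(z)+\frac32\alpha_t\|z-z^t\|_w^2$ over the box $Q_k$, and $u^{t+1}-y=\alpha_t(z^{t+1}-z^t)$. Therefore
\begin{align*}
Z(u^{t+1})&\leq(1-\alpha_t)Z(u^t)+\alpha_t\Big(Z_y(z^{t+1})+\tfrac32\alpha_t\|z^{t+1}-z^t\|_w^2\Big)\\
&\leq(1-\alpha_t)Z(u^t)+\alpha_tZ(\bar\lambda)+\tfrac32\alpha_t^2\Big(\|\bar\lambda-z^t\|_w^2-\|\bar\lambda-z^{t+1}\|_w^2\Big).
\end{align*}
Subtract $Z(\bar\lambda)$, divide by $\alpha_t^2$ and sum over $t$, using $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t^2\leq1/\alpha_{t-1}^2$. This gives
\begin{align*}
Z(\lambda^{k+1})-Z(\bar\lambda)\leq\frac{6\|\bar\lambda-\lambda^k\|_w^2}{I_k^2}\leq\frac{6Z(\lambda^k)}{I_k^2}\leq\frac{18Z(\bar\lambda)}{I_k^2}.
\end{align*}
Let $\lambda^*$ minimize $Z$ on $Q$ and put $G_k=\log(Z(\lambda^k)/Z^*)$. The point $\lambda^k+(\lambda^*-\lambda^k)/(2\beta)$ lies in $Q_k$, so convexity of $\log Z$ yields
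\begin{align*}
G_{k+1}\leq\Big(1-\frac1{2\beta}\Big)G_k+\frac{18}{I_k^2}\leq\Big(1-\frac1{2\beta}\Big)G_k+\frac{E_k}{4\beta}.
\end{align*}
As $G_0\leq\beta$, induction gives $G_k\leq E_k$, which proves the accuracy claim. For $k<J$ the numbers $\sqrt{\beta/E_k}$ lie in $[1,\sqrt{2/\eps}]$ and grow geometrically with ratio at least $1+1/(8\beta)$. Thus $\sum_{k<J}I_k=O(\beta/\sqrt\eps)=O(\sqrt\beta\,\tau)$. \qed
\end{proof}

For $R\geq1$, an \emph{$R$-circuit} is a finite acyclic system of gates with values in $[-R,R]$. Each gate is of one of three kinds:
\begin{itemize}
\item a constant, which has depth $0$;
\item a function of two earlier gates that is $R$-Lipschitz in each argument on $\R^2$;
\item an average $\E\,g_\omega$, where $g_\omega$ is an earlier gate drawn from a given distribution.
\end{itemize}
Such a circuit can be evaluated at a cost that grows by a fixed factor per layer, whatever its width. The estimator is multilevel Monte Carlo \cite{giles}, applied recursively in the spirit of \cite{ehjk,syed}.

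\begin{lemma}\label{lem:mlmc}
For every gate $g$ of depth at most $D$ and every integer $l\geq0$, a recursive procedure with at most $5^D32^l$ calls returns a multiple $Y_l(g)$ of $2^{-l}$ such that $|Y_l(g)|\leq R+1$ and
\begin{align*}
\big(\E|Y_l(g)-g|^2\big)^{1/2}\leq(8R)^{D+1}2^{-l}.
\end{align*}
\end{lemma}
\begin{proof}
Every call clips its result to $[-R,R]$, which does not increase the error, and then rounds it, which adds at most $2^{-l}$. This settles constant gates. Let $D\geq1$ and $S=(8R)^D$. By induction, each input of $g$ has root mean square error at most $S2^{-h}$ at level $h\geq0$. With the convention $Y_{-1}=0$, this also holds for $h=-1$.

For a Lipschitz gate, apply its function to level-$l$ estimates of the two inputs. The error is at most $(2RS+1)2^{-l}$, and there are at most $1+2\cdot5^{D-1}32^l$ calls.

For an averaging gate, draw independent copies $\omega(h,s)$ of $\omega$ and compute
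\begin{align*}
\sum_{h=0}^l\frac1{16^{l-h}}\sum_{s=1}^{16^{l-h}}\Big(Y_h(g_{\omega(h,s)})-Y_{h-1}(g_{\omega(h,s)})\Big),
\end{align*}
with fresh randomness in every call. The expectation telescopes to $\E Y_l(g_\omega)$, so the bias is at most $S2^{-l}$. Each difference at level $h$ has $L_2$ norm at most $3S2^{-h}$. The standard deviation is therefore at most $\sum_h3S2^{-h}4^{h-l}\leq6S2^{-l}$. The total error is at most $(7S+1)2^{-l}\leq8RS2^{-l}$. The number of calls is at most
$1+2\sum_h16^{l-h}5^{D-1}32^h\leq1+4\cdot5^{D-1}32^l\leq5^D32^l$. \qed
\end{proof}

\begin{lemma}\label{lem:circuit}
The number $Z(\lambda^J)$ is a gate of depth $O(\sqrt\beta\,\tau)$ in an $e^{3\beta}$-circuit. Apart from the averaging gates $\angles{a_j,y}$ and $\angles{a_j,\lambda^k}$, the rule of each gate depends on at most one row of $A$.
\end{lemma}
\begin{proof}
We show that one iteration has constant depth. The number $\angles{a_j,y}$ is the average of $\sign(A_{rj})y_r$, where $r$ has probability $|A_{rj}|$ and the remaining probability goes to the constant $0$. The same applies to $\angles{a_j,\lambda^k}$. For a fixed row $r$, draw $j$ with probability proportional to $|A_{rj}|$. Then
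\begin{align*}
\rho_r=\frac{\E_j\big[\sign(A_{rj})e^{\angles{a_j,y}}\big]}{\E_j\big[e^{\angles{a_j,\lambda^k}}\big]},\qquad|\rho_r|\leq3.
\end{align*}
The exponential on $[-\beta,\beta]$ and the quotient on $[-e^\beta,e^\beta]\times[e^{-\beta},e^\beta]$ are $e^{3\beta}$-Lipschitz in each argument. We extend them by clipping their arguments.

To avoid the large factor $1/\alpha_t$, store $\zeta^t=\alpha_tz^t$ in place of $z^t$. The updates become
\begin{align*}
y&=(1-\alpha_t)u^t+\zeta^t, & \tilde\zeta&=\Pi_{\alpha_tQ_k}[\zeta^t-\rho/3],\\
u^{t+1}&=(1-\alpha_t)u^t+\tilde\zeta, & \zeta^{t+1}&=(\alpha_{t+1}/\alpha_t)\tilde\zeta.
\end{align*}
In coordinate $r$ these are a constant number of maxima, minima and linear combinations with coefficients of modulus at most one, applied to $u_r^t,\zeta_r^t,\rho_r,\lambda_r^k$ and constants. Their values are at most $\beta+1$ in modulus. Finally, $Z(\lambda^J)$ is the uniform average of $e^{\angles{a_j,\lambda^J}}$. Lemma~\ref{lem:stm} gives the depth. \qed
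\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:upper1}.}
Put $M_0=\lceil4m/\eps\rceil$. Each node scales down each $a_j^{(i)}$ so that its $1$-norm is rounded down to a multiple of $1/M_0$. This changes $F^*$ by at most $\eps/4$. From now on we work with the rounded matrix.

Apply Lemma~\ref{lem:mlmc} to the circuit of Lemma~\ref{lem:circuit}, with $R=e^{3\beta}$ and $D=O(\sqrt\beta\,\tau)$. Since $1/\eps\leq\tau^2$, some level $l=O(\beta^{3/2}\tau)$ gives root mean square error at most $e^{-\beta}\beta\eps/16$. By Chebyshev's inequality, with probability at least $3/4$ the estimate $Y$ of $Z(\lambda^J)$ has relative error at most $\beta\eps/8\leq1/8$. Then $\theta|\log Y-\log Z(\lambda^J)|\leq\eps/4$. By \eqref{eq:dual} and Lemma~\ref{lem:stm}, the output $-\theta\log Y$ has total error at most $\eps$.

It remains to run the recursion on a spanning tree. The designated node makes the first call. Gates attached to row $r$ are evaluated by the owner of that row, and gates attached to a column are evaluated by their caller. Communication is needed only to draw an input of a gate $\angles{a_j,\cdot}$, which is done as follows.

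The caller broadcasts $j$, the level and the name of the iterate. The subtree sums of the integers $M_0\|a_j^{(i)}\|_1$ are collected towards the caller. It draws a uniform integer in $\{1,\ldots,M_0\}$ and routes it by these sums. This selects node $i$ with probability $\|a_j^{(i)}\|_1$, and otherwise selects the constant $0$. The selected node privately draws one of its rows with probability proportional to $|A_{rj}|$, makes the recursive calls and sends back their results. No row index is transmitted.

One draw uses $O(\log(dM_0)+\log D+\log R+l)$ bits on each of the $m-1$ tree edges. There are at most $5^D32^l=2^{O(\beta^{3/2}\tau)}$ draws, and the bound follows. \qed

\subsection{Column sampling method}

For $p>1$ one sample of columns serves all dual points at once. The nodes draw this sample from the shared string and solve the smaller problem by Kelley's cutting-plane method \cite{kelley}.

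\begin{theorem}\label{th:upperp}
Let $1<p<\infty$ and $\bar q=\max\{q,2\}$. Under Assumption~\ref{as:main},
\begin{align*}
B_p\leq C_{p,\beta}\,m^2(L/\eps)^{\bar q+2}\log(mL/\eps),
\end{align*}
where $C_{p,\beta}$ depends only on $p$ and $\beta$.
\end{theorem}

\begin{lemma}\label{lem:sample}
Let $\hat F^*$ be the value of \eqref{eq:primal} on $\Delta_K$ for the matrix formed by $K$ independent uniformly chosen columns of $A$. Then $\E|\hat F^*-F^*|\leq4\sqrt p\,e^{2\beta}K^{-1/\bar q}$.
\end{lemma}
\begin{proof}
Let $j_1,\ldots,j_K$ be the sample and $\hat Z$ its dual function. Both $Z$ and $\hat Z$ are at least $e^{-\beta}$ on $Q$, so \eqref{eq:dual} gives $|\hat F^*-F^*|\leq\theta e^\beta\sup_Q|\hat Z-Z|$. Apply symmetrization and the contraction inequality \cite[Theorem~4.12]{lt} to the function $e^s-1$, which is $e^\beta$-Lipschitz on $[-\beta,\beta]$. Each step costs a factor $2$, and we obtain
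\begin{align*}
\E\sup_Q|\hat Z-Z|\leq\frac{4\beta e^\beta}K\,\E\Big\|\sum_{s=1}^K\sigma_sa_{j_s}\Big\|_p,
\end{align*}
where the $\sigma_s$ are independent uniform signs. Fix the sample and put $V=\sum_r(\sum_sA_{rj_s}^2)^{p/2}$. For $p\leq2$, the $p$-th moment of the last norm is at most $V\leq\sum_s\norm{a_{j_s}}_p^p\leq K$. For $p\geq2$, the inequalities of Khintchine and Minkowski bound it by $p^{p/2}V\leq(pK)^{p/2}$. In both cases the expected norm is at most $\sqrt p\,K^{1-1/\bar q}$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:upperp}.}
Take $K=\lceil(24\sqrt p\,e^{2\beta}/\eps)^{\bar q}\rceil$. By Lemma~\ref{lem:sample} and Markov's inequality, $|\hat F^*-F^*|\leq\eps/2$ with probability at least $2/3$. Let $A$ now denote the sampled matrix. We compute $\hat F^*$ within $\eps/2$.

Suppose that all nodes know $x\in\Delta_K$. Node $i$ chooses $s_i$ with $\norm{s_i}_q\leq1$ and $\angles{s_i,A_ix}=\norm{A_ix}_p$. It rounds each entry of $A_i^\top s_i\in[-1,1]^K$ within $\eps/(8m)$ and broadcasts the result $g_i$. All nodes find the same $\omega\in\R^m$ that maximizes $\sum_i\omega_i\angles{g_i,x}$ subject to $\norm\omega_q\leq1$. They put $g=\sum_i\omega_ig_i-\frac\eps8\one$. By H\"older's inequality and its equality case, this cut satisfies
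\begin{align*}
\angles{g,y}\leq\norm{Ay}_p\ \text{ on }\Delta_K,\qquad\angles{g,x}\geq\norm{Ax}_p-\eps/4,\qquad\norm g_\infty\leq2.
\end{align*}
One cut costs $O(m^2K\log(m/\eps))$ bits.

Let $\Phi$ be the maximum of $0$ and the cuts found so far. Every node computes the minimizer $x$ and the minimum $v$ of $\Phi+\theta\KL$, so $0\leq v\leq\hat F^*\leq1$. The nodes then produce a cut $g$ at $x$. If $\angles{g,x}\leq\Phi(x)+\eps/4$, then $\hat F^*\leq v+\eps/2$, and they output $v$.

Otherwise they add the cut. At points $y$ with $\norm{y-x}_1\leq\eps/32$ this raises $\Phi$ by at least $\eps/8$. At all other points, $\Phi+\theta\KL$ is already at least $v+\frac\theta2(\eps/32)^2$, since $\KL$ is $1$-strongly convex in the $1$-norm. Thus $v$ grows by at least $\theta\eps^2/2048$, and the method stops after $O(\beta/\eps^2)$ cuts. \qed

\section{Lower bounds}

We return to \eqref{eq:primal} with general $b$ and $L$.

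\begin{theorem}\label{th:lower}
Let $0<\eps\leq\theta\leq L$. On every network the following hold.
\begin{enumerate}
\item[(a)] If $\min\{\tau,\log d\}\geq C$, then $B_1\geq2^{c\min\{\tau,\log d\}}\log d$.
\item[(b)] If $1<p<2$, $\tau$ exceeds a constant depending only on $p$, and $d=\lfloor\tau^{q/2}\rfloor$, then $B_p\geq\tau^{cq}$.
\end{enumerate}
Both bounds hold even if only two nodes have data and $A$ has at most ten nonzero entries in each row and column.
\end{theorem}

We first construct a hard query problem, then convert it to a communication problem, and finally express it in the form \eqref{eq:primal}.

\subsection{Sign vectors with flat partial transforms}

Let $\ell\geq1$ and $N=4^{\ell+1}$. Index the coordinates of $\R^N$ by $(\xi,y,\mu,\nu)\in\FF^\ell\times\FF^\ell\times\FF\times\FF$. For $t\leq\ell$, let $H_t$ be the normalized Walsh--Hadamard transform in the two variables $(\xi_t,y_t)$. Let $H_{\ell+1}$ be the same transform in $(\mu,\nu)$. Each $H_t$ is orthogonal and has four nonzero entries, equal to $\pm1/2$, in each row and column.

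Call a sign vector $f\in\R^N$ \emph{admissible} if $H_t\cdots H_1f$ is a sign vector for every $t\leq\ell$. An admissible $f$ has \emph{type $1$} if $\hat f=H_{\ell+1}\cdots H_1f$ is also a sign vector. It has \emph{type $0$} if $\hat f$ has $N/4$ entries equal to $\pm2$ and all other entries zero.

\begin{lemma}\label{lem:query}
Suppose that a randomized algorithm finds the type of every $f$ of type $0$ or $1$ with probability at least $3/5$. Then it reads at least $\frac12(4/3)^{\ell/2}$ entries of $f$ in the worst case.
\end{lemma}

We use bent functions of Maiorana--McFarland form, which also underlie the query lower bounds of \cite{gwx,gs}. Those works control the full transform. To control every partial transform, we take the defining permutations from butterfly networks with random switches.

\begin{proof}
\emph{The distribution.} For each $t\leq\ell$ and each triple $(\mu,\eta_{<t},\xi_{>t})$, draw an independent uniform bit $g_t(\mu,\eta_{<t},\xi_{>t})$, called a switch of level $t$. Define $\eta=\pi_\mu(\xi)$ successively by
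\begin{align*}
\eta_t=\xi_t+g_t(\mu,\eta_{<t},\xi_{>t}),\qquad t=1,\ldots,\ell.
\end{align*}
Step $t$ adds to one coordinate a function of the other current coordinates. Hence, for all $\mu$ and $t$,
\begin{align}\label{eq:bij}
\xi\mapsto(\pi_\mu(\xi)_{\leq t},\,\xi_{>t})\quad\text{is a bijection of }\FF^\ell.
\end{align}
Fix $z\in\{0,1\}$. Independently for each $\eta\in\FF^\ell$, and independently of the switches, draw four bits $h_{\mu\nu}(\eta)$ uniformly subject to having sum $z$ modulo $2$. Put
\begin{align*}
f(\xi,y,\mu,\nu)=(-1)^{\angles{\pi_\mu(\xi),y}+h_{\mu\nu}(\pi_\mu(\xi))}.
\end{align*}

\emph{The vector $f$ has type $z$.} Let $t\leq\ell$ and fix $\xi_{>t},y_{>t},\mu,\nu$. The entry of $H_t\cdots H_1f$ at frequencies $u,w\in\FF^t$ is
\begin{align*}
2^{-t}\sum_{\xi_{\leq t}}\sum_{y_{\leq t}}(-1)^{\angles{u,\xi_{\leq t}}+\angles{w,y_{\leq t}}}f(\xi,y,\mu,\nu).
\end{align*}
The inner sum is $\pm2^t$ if $\pi_\mu(\xi)_{\leq t}=w$ and is zero otherwise. By \eqref{eq:bij}, exactly one $\xi_{\leq t}$ qualifies. So $f$ is admissible.

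For $t=\ell$ the entry is $(-1)^{\angles{u,\pi_\mu^{-1}(w)}+h_{\mu\nu}(w)}$, and its product over the four pairs $(\mu,\nu)$ is $(-1)^z$. Four signs with product $1$ form a character of $\FF^2$ up to sign, so their transform has one entry $\pm2$ and three zeros. Four signs with product $-1$ have inner product $\pm2$ with every character, so their transform is a sign vector. Thus $f$ has type $z$.

\emph{Collisions are rare.} Give the algorithm a stronger oracle, which answers a query $(\mu,\xi)$ with $\eta=\pi_\mu(\xi)$, $h_{\mu0}(\eta)$ and $h_{\mu1}(\eta)$. Consider a deterministic algorithm that makes $P$ distinct queries. Let $X_t$ count the unordered pairs of queries whose answers agree in $\eta_{\leq t}$, so that $X_0\leq P^2/2$. We claim that
\begin{align}\label{eq:coll}
\E X_t\leq\tfrac34\,\E X_{t-1}.
\end{align}

By \eqref{eq:bij} at stage $t-1$, two queries that use the same switch of level $t$ differ in $\xi_t$. Hence a switch has at most two users, and they receive different bits $\eta_t$. Such pairs contribute nothing to $X_t$.

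Now take two distinct used switches of level $t$ with the same $\eta_{<t}$, having $n_1,n_2\in\{1,2\}$ users. Pairs with one user from each contribute $n_1n_2$ to $X_{t-1}$. Let $\iota$ be the indicator that the first users of the two switches received the same bit $\eta_t$. The contribution to $X_t$ is exactly $n_1n_2/2$ if $n_1n_2>1$, and is $\iota$ if $n_1n_2=1$. In both cases it is at most $(n_1n_2+\iota)/2$. Summing over such pairs of switches gives
\begin{align*}
X_t\leq\tfrac12X_{t-1}+\tfrac12\sum\iota.
\end{align*}
Condition on $h$ and reveal the switches in the order of their use. When a switch of level $t$ is first used, the prefix $\eta_{<t}$ of its user and all earlier answers are already determined, while the bit $\eta_t$ is uniform. Every pair of switches formed at that moment therefore has $\iota=1$ with conditional probability $1/2$. There are at most $X_{t-1}$ such pairs in all, so $\E\sum\iota\leq\frac12\E X_{t-1}$. This proves \eqref{eq:coll}.

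\emph{Conclusion.} By \eqref{eq:coll}, two answers share the same $\eta$ with probability at most $(3/4)^\ell P^2/2$. Until this happens, the bits $h_{\mu0}(\eta),h_{\mu1}(\eta)$ in the answers are independent and uniform for either value of $z$. The runs for $z=0$ and $z=1$ can thus be coupled to coincide unless a collision occurs. For uniform $z$, the success probability is at most $\frac12+\frac14(3/4)^\ell P^2$. By averaging, the same bound holds for randomized algorithms. It reaches $3/5$ only if $P^2\geq\frac25(4/3)^\ell$. \qed
\end{proof}

\subsection{Reduction to the linear model}

We need the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi. We state it for the inner product on $k$ bits, whose discrepancy is at most $2^{-k/2}$. A promise problem is treated as a search problem in which every answer is allowed outside the promise.

\begin{proposition}[{\cite[Theorem 1.2]{cfkmp}}]\label{prop:lift}
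There is an absolute constant $C_0$ with the following property. Suppose that a promise problem on sign vectors $f\in\R^N$, $N\geq2$, needs $P$ randomized queries at error $2/5$, and let $k\geq C_0\log_2N$. Give Alice $\varphi_1,\ldots,\varphi_N\in\FF^k$ and Bob $\psi_1,\ldots,\psi_N\in\FF^k$. Then every public-coin protocol that solves the problem for $f_i=(-1)^{\angles{\varphi_i,\psi_i}}$ with error $1/3$ uses at least $k(P-C_0)/C_0$ bits.
\end{proposition}

\begin{lemma}\label{lem:reduction}
Let $1\leq p<2$ and $\kappa=1-2^{1-2/p}\in(0,1/2]$. Put $T=\ell+4$ and $M=2^kN$. Suppose that
\begin{align}\label{eq:cond}
2TM\leq d<4TM,\qquad\tau\geq200\,\kappa^{-2}\,T\,d^{1/q}.
\end{align}
Then Alice and Bob can find the type of the vector $f_i=(-1)^{\angles{\varphi_i,\psi_i}}$, promised to be $0$ or $1$, with error $1/3$ and $B_p+1$ bits.
\end{lemma}
\begin{proof}
\emph{The chain.} Index $\R^M$ by pairs $(i,r)$ with $1\leq i\leq N$ and $r\in\FF^k$. Define orthogonal matrices $U_1,\ldots,U_T$ by
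\begin{align*}
(U_1v)(i,r)=(U_3v)(i,r)&=(-1)^{\angles{r,\psi_i}}v(i,r),\\
(U_2v)(i,r)&=v(i,r+\varphi_i),\\
U_{3+t}&=H_t\otimes I,\qquad t=1,\ldots,\ell+1.
\end{align*}
Their columns have $1$-norm at most $2$. Put $v_0=\one$ and $v_t=U_tv_{t-1}$. Then
\begin{align*}
v_3(i,r)=(-1)^{\angles{r,\psi_i}+\angles{r+\varphi_i,\psi_i}}=f_i.
\end{align*}
Since $f$ is admissible, $v_0,\ldots,v_{T-1}$ are sign vectors. Also $v_T=\hat f\otimes\one$.

\emph{The instance.} Split $2TM$ of the $d$ variables into blocks $x_t^+,x_t^-\in\R^M$, $t=1,\ldots,T$. The other variables get zero columns. Put
\begin{align*}
\delta=\sqrt{\eps/\theta}\leq1,\qquad\gamma=\tfrac\kappa2T^{-1/q},\qquad u_0=\delta\one,\qquad u_t=d\,(x_t^+-x_t^-),
\end{align*}
and define $(A,b)$ by
\begin{align*}
Ax-b=\frac L{4d}\col\big[U_1u_0-u_1,\ \ldots,\ U_Tu_{T-1}-u_T,\ \gamma u_T\big].
\end{align*}
Alice knows the second block and Bob knows all the others. A row has at most ten nonzero entries and a column has at most five. Moreover $\norm{a_j}_1\leq3L/4$ and $\norm b_1\leq L/4$, so Assumption~\ref{as:main} holds. Put $\Gamma=L\gamma\delta M^{1/p}/(4d)$.

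\emph{Type $1$.} Take $s=\col[\gamma v_1,\ldots,\gamma v_T,v_T]$. All the $v_t$ are sign vectors, so
\begin{align*}
\norm s_q\leq M^{1/q}(\gamma T^{1/q}+1)=M^{1/q}(1+\kappa/2).
\end{align*}
Orthogonality gives $\angles{v_t,U_tu_{t-1}}=\angles{v_{t-1},u_{t-1}}$. Hence the inner product $\angles{s,Ax-b}$ telescopes to $L\gamma\angles{v_0,u_0}/(4d)=L\gamma\delta M/(4d)$ for every $x$. By H\"older's inequality and $\KL\geq0$,
\begin{align}\label{eq:type1}
F^*\geq\frac\Gamma{1+\kappa/2}\geq(1-\kappa/2)\Gamma.
\end{align}

\emph{Type $0$.} Take $x_t^\pm=(\one\pm\delta v_t/2)/d$ and set the other variables to $1/d$. Since $\norm{v_t}_\infty\leq2$, this point lies in $\Delta_d$, and $\KL(x)\leq\frac1d\sum_j(dx_j-1)^2\leq\delta^2$. We have $u_t=\delta v_t$, so only the last block of the residual is nonzero. As $\norm{v_T}_p=2(M/4)^{1/p}=(1-\kappa)M^{1/p}$, we get
\begin{align}\label{eq:type0}
F^*\leq(1-\kappa)\Gamma+\eps.
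\end{align}

\emph{The gap.} Using $L\delta=\tau\eps$ and \eqref{eq:cond},
\begin{align*}
\frac{\kappa\Gamma}2=\frac{\kappa^2\tau\eps}{16}\cdot\frac Md\,(TM)^{-1/q}\geq\frac{\kappa^2\tau\eps}{64\,T\,d^{1/q}}>3\eps.
\end{align*}
So the bounds \eqref{eq:type1} and \eqref{eq:type0} are more than $2\eps$ apart, and an estimate of $F^*$ within $\eps$ determines the type. Alice simulates a node holding her block. Bob simulates all other nodes and places his blocks at one of them. One more bit announces the answer. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:lower}.}
Let $c'\leq1/1600$ be a small absolute constant. Suppose that $\ell\leq c'\log d$ and that $\ell$ exceeds a large absolute constant. Put $k=\lfloor\log_2(d/(2TN))\rfloor$. Then the first condition in \eqref{eq:cond} holds, and $k\geq\frac12\log_2d\geq C_0\log_2N$. If the second condition also holds, then Lemma~\ref{lem:query}, Proposition~\ref{prop:lift} and Lemma~\ref{lem:reduction} give
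\begin{align}\label{eq:final}
B_p\geq\frac k{C_0}\Big(\tfrac12(4/3)^{\ell/2}-C_0\Big)-1\geq2^{\ell/5}\log d.
\end{align}

For (a), take $\ell=\lfloor c'\min\{\tau,\log d\}\rfloor$. Here $\kappa=1/2$ and $1/q=0$, so the second condition reads $\tau\geq800(\ell+4)$. It holds when $C$ is large.

For (b), take $\ell=\lfloor c'\log d\rfloor=\Theta(q\log\tau)$. Then $Td^{1/q}=O(q\sqrt\tau\log\tau)$, so the second condition holds once $\tau$ is large in terms of $p$. In both cases \eqref{eq:final} is the required bound. \qed

\section{Conclusion}

Entropy regularization lets a network learn the optimal value of a nonsmooth linear model without transmitting a single full vector. For $1<p<\infty$ the cost is polynomial in the accuracy and bounded in the dimension. For $p=1$ it is $2^{\Theta(1/\sqrt\eps)}\log d$, so sampling an accelerated dual method is optimal among all protocols up to the constant in the exponent.

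The bounds match in this sense when $\beta=L/\theta$ is fixed. For growing $\beta$, the exponents in Theorems~\ref{th:upper1} and~\ref{th:lower} differ by a factor of order $\beta^{3/2}$. We leave open whether this factor can be removed, and what the exact degree of the polynomial is for each $p>1$.

\end{document}
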